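# Distributed MPC for Non-Convex Cooperation of Multiagent Systems: The Logarithmic Price of Finite Communication Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much performance is lost when a non-convex cooperative task is organized through communication between neighbors. We consider $m$ dynamically decoupled, constrained nonlinear agents that start at rest. They are coupled along the edges of a connected graph by non-negative costs and hard constraints, neither of which need be convex. The agents perform $K$ communication rounds per time step, with no limit on message length or local computation. Under uniform Lipschitz and stabilizability conditions, we construct a randomized distributed model predictive control (MPC) scheme with artificial references that always satisfies all constraints. Its expected cost is at most $C(1+\ln m/\ln(1+K))$ times the centralized infinite-horizon optimum, where $C$ is independent of $m$, $K$ and the graph. If there are coupling constraints, the centralized controller must keep a fixed margin from them. A lower bound of the same order holds for every distributed controller, already for formation control of integrators on a path. We also show that neither the margin nor the unlimited message length can be dropped.

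## I. Introduction

Groups of vehicles, robots or satellites often have to reach a joint configuration that no member knows beforehand, without colliding or losing contact on the way. Distributed model predictive control (MPC) suits such problems because it accommodates nonlinear dynamics and constraints [2].

Köhler, Müller and Allgöwer [1] separate the cooperative task from the agents' dynamics. Each agent tracks an artificial reference in the sense of [3], and a cost for cooperation couples the references of neighbors. For a convex cost, their scheme achieves the task asymptotically. They leave non-convex costs, coupling constraints, delays and scalability open. Coupling constraints and performance bounds are treated in [4], where a network-wide problem has to be solved in every time step. Other schemes for non-convex problems guarantee local stability [5] or recursive feasibility [6]. For distance-based formations, almost global convergence is known on special graphs [7], but spurious local minima occur even on complete graphs [8].

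The loss relative to centralized control has been quantified for linear systems with convex costs. Under uniform regularity conditions, it decays exponentially with the communication radius [9]–[11]. Worst-case cost ratios are studied in [12]. Such decay fails for non-convex tasks, where one distant edge can decide which way every agent has to move. The agents could wait until all data have been collected. On a chain of $m$ agents with $K$ rounds per time step, however, waiting can multiply the cost by a factor of order $m/K$.

In this paper, we show that the correct order is
$$
\Gamma(m,K)=1+\frac{\ln m}{\ln(1+K)} .
$$
Our results concern agents that start at rest and satisfy Assumptions 1–3. In contrast to [1], the agents exchange descriptions of the task, and the computational effort is not restricted.

- A randomized distributed MPC scheme is within a factor $O(\Gamma(m,K))$ of the centralized optimum in expectation, on every connected graph (Theorem 2). The centralized controller must keep a fixed margin from the coupling constraints. The scheme achieves the task whenever a path with this margin leads to it.
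- On a graph of diameter $D\ge 63$, every distributed controller loses a factor $\Omega(\Gamma(D+1,K))$ on some formation task (Theorem 3). On paths, the two bounds match, and a bounded factor requires $m^{\Omega(1)}$ rounds per time step.
- Without the margin, the factor can be of order $m/K$. With messages of bounded length, it is unbounded (Theorem 4).

The main idea replaces convex combinations by time lags. In a candidate solution, each agent follows a centralized trajectory, but only for as many steps as its depth inside a random cluster of agents. Neighbors then differ by at most one step, which is safe and cheap, and the clusters can plan independently. Artificial references are essential here, because they can be paused and reversed even if the dynamics cannot.

Several tools come from distributed computing. The communication model and the parity argument on paths go back to [13], and exact optimization within clusters is used in [14]. The random clustering is that of [15], [16], and its analysis uses the least-element lists of [17]. Local clocks that differ by one across edges appear in the synchronizer of [18].

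Section II describes the setting, and Section III the scheme. Section IV proves the upper bound, and Section V the lower bounds.

### A. Notation

We write $\|x\|$ for the Euclidean norm, $|x|_{\mathcal X}$ for the distance from $x$ to $\mathcal X$, and $P_{\mathcal X}$ for the projection onto a closed convex set. A variable without an agent index is the stacked vector. The graph distance is $\operatorname{dist}(i,j)$, and $\mathbf 1\{\cdot\}$ is the indicator of an event.

## II. Nonlinear multiagent system

The $m\ge2$ agents are the vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. The dynamics are
$$
x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t))\in\mathbb R^p. \tag{1}
$$
They are subject to $(x_i(t),u_i(t))\in\mathcal Z_i$, where $\mathcal Z_i$ is compact. Let $\mathbb Y_i=\{h_i(x):(x,u)\in\mathcal Z_i\}$. Throughout, $L\ge1$ is a constant common to all agents.

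**Assumption 1.** For each $i$, there are a compact convex set $\mathcal Y_i$ and a map $g_i=(g_{x,i},g_{u,i}):\mathcal Y_i\to\mathcal Z_i$ with $f_i(g_i(z))=g_{x,i}(z)$ and $h_i(g_{x,i}(z))=z$. The maps $f_i|_{\mathcal Z_i}$, $h_i$ and $g_i$ are $L$-Lipschitz, and $\|f_i(x,u)-x\|\le L$ on $\mathcal Z_i$.

Thus $g_i(z)$ is an equilibrium with output $z$. We set $\mathcal Y=\prod_i\mathcal Y_i$.

Each edge $\{i,j\}$ carries a cost $V_{ij}:\mathbb Y_i\times\mathbb Y_j\to\mathbb R_{\ge0}$ and a coupling constraint $(y_i(t),y_j(t))\in\mathcal C_{ij}$, where $\mathcal C_{ij}$ is closed. The cost for cooperation and the cooperation set are
$$
V^{\rm c}(y)=\sum_{\{i,j\}\in\mathcal E}V_{ij}(y_i,y_j),\qquad \mathcal Y^{\rm c}=\{y\in\mathcal Y:V^{\rm c}(y)=0\}.
$$

**Assumption 2.** Each $\sqrt{V_{ij}}$ is $\sqrt{L_{ij}}$-Lipschitz, and $\sum_{j\in\mathcal N_i}L_{ij}\le L$ for all $i$.

This covers sums of squared Lipschitz residuals, including the consensus and formation costs of [1]. It implies
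$$
\begin{aligned}
V_{ij}(w')&\le2V_{ij}(w)+2L_{ij}\|w'-w\|^2,\\
V^{\rm c}(y')&\le2V^{\rm c}(y)+2L\|y'-y\|^2.
\end{aligned}\tag{2}
$$

For $\eta\ge0$, let $\mathcal C_{ij}^\eta$ be the closed set of pairs that remain in $\mathcal C_{ij}$ whenever each of the two components is moved by at most $\eta$. Except in Theorem 4(a), we fix a margin $\eta>0$. The agents start at rest, that is, $x_i(0)=g_{x,i}(y_i^{\rm ic})$ with $y^{\rm ic}\in\mathcal Y$. We assume $(y^{\rm ic}_i,y^{\rm ic}_j)\in\mathcal C_{ij}^\eta$ on all edges.

For a horizon $T\in\mathbb N\cup\{\infty\}$, performance is measured by
$$
J_T=\sum_{t=0}^T\lambda(t),\qquad \lambda(t)=V^{\rm c}(y(t))+\sum_i e_i(t)^2. \tag{3}
$$
Here $e_i(t)=|(x_i(t),u_i(t))|_{g_i(\mathcal Y_i)}$ is the distance from the equilibria. For an integrator with state in $\mathcal Y_i$, it is $\|u_i(t)\|$.

The *centralized optimum* $J_T^*$ is the infimum of $J_T$ over all input sequences that satisfy the local constraints and keep the margin. The latter means that, with $\bar y=P_{\mathcal Y}[y]$, the segment from $(\bar y_i(t),\bar y_j(t))$ to $(\bar y_i(t+1),\bar y_j(t+1))$ lies in $\mathcal C_{ij}^\eta$ for all edges and all $t<T$. Using segments excludes jumps over obstacles between samples. Without coupling constraints, this condition is void.

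**Definition 1.** The *data* of agent $i$ are its model, its initial state, and the costs and constraints of its edges. In a *round*, every agent sends one message to each neighbor. Under a *distributed controller with speed $K>0$*, each agent starts with its own data and learns other data only through rounds. At most $K(t+1)$ rounds precede the choice of $u(t)$. Private and common random variables, independent of the data, may be used.

Large $K$ corresponds to iterative schemes, and $K<1$ to a delay of $1/K$ time steps per edge.

## III. Distributed MPC for non-convex cooperation

The scheme has a tracking part, which each agent handles alone, and a planning part, which involves no dynamics.

For an artificial reference $z\in\mathcal Y_i$, let $\ell_i(x,u,z)=\|(x,u)-g_i(z)\|^2$. With a prediction horizon $N\ge1$, the tracking problem is
$$
W_i(x,z)=\min_{u(\cdot)}\ \sum_{l=0}^{N-1}\ell_i(x(l),u(l),z)+V_i^{\rm f}(x(N),z), \tag{4}
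$$
subject to $x(0)=x$, the dynamics (1), $(x(l),u(l))\in\mathcal Z_i$ for $l<N$, and $x(N)\in\mathcal X_i^{\rm f}(z)$. We use [1, Assumption 2] with unit weights and constants common to all agents.

**Assumption 3.** The terminal cost $V_i^{\rm f}\ge0$ is continuous and $\mathcal X_i^{\rm f}(z)$ is compact. For each $x\in\mathcal X_i^{\rm f}(z)$, some $u$ satisfies $(x,u)\in\mathcal Z_i$, $f_i(x,u)\in\mathcal X_i^{\rm f}(z)$ and
$$
V_i^{\rm f}(f_i(x,u),z)\le V_i^{\rm f}(x,z)-\ell_i(x,u,z).
$$
There are $c\ge1$ and $\epsilon>0$, independent of $i$ and $z$, such that (4) is feasible and $W_i(x,z)\le c\|x-g_{x,i}(z)\|^2$ whenever $\|x-g_{x,i}(z)\|\le\epsilon$.

Each reference is held for $M$ time steps and is then moved by at most $\delta$, where
$$
M=\lceil c\ln(4c)\rceil,\qquad \delta=\min\Big\{\frac{\epsilon}{2L\sqrt c},\frac{\eta}{4L^2\sqrt c}\Big\}. \tag{5}
$$

**Definition 2.** A *plan* is a sequence $z(s)\in\mathcal Y$, $s\ge-1$, with $z(-1)=z(0)=y^{\rm ic}$ and
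$$
\|z_i(s)-z_i(s-1)\|\le\delta,\qquad (z_i(s),z_j(s))\in\mathcal C_{ij}^{\eta/2}
$$
for all $s\ge0$, all agents and all edges. Its cost up to $S$ is
$$
F_S(z)=\sum_{s=0}^S\big(V^{\rm c}(z(s))+\|z(s)-z(s-1)\|^2\big). \tag{6}
$$

The initial plan is $z^0\equiv y^{\rm ic}$. It is revised in phases $k=1,2,\dots$ by clusters of growing radius. The agents share one random number $\xi$, and each draws a label $\pi_i$. All of these are independent and uniform on $[0,1)$, and we disregard the null event of equal labels. With $b=K+2$ and $s_0=0$, set
$$
R_k=b^{k-1+\xi},\qquad s_k=s_{k-1}+\lceil4R_k/K\rceil,\qquad S_{k-1}=2s_k\qquad(k\ge1). \tag{7}
$$

In phase $k$, the *leader* of agent $i$ is the agent with the smallest label within distance $R_k$ of $i$. Agents with the same leader form a *cluster*. An agent is *frozen* if one of its neighbors has a different leader.

Since $\mathcal G$ is connected, a cluster without frozen agents is the whole network. In that case, the phase is called *final*, and $S_k$ is replaced by $\infty$.

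The plan $z^k$ solves
$$
\begin{aligned}
\Phi_k=\min_{\text{plans }z}\ &F_{\min\{S_k,T\}}(z)\\
\text{subject to }\ &z_i(s)=z_i^{k-1}(s)\quad\text{if }s\le s_k\text{ or }i\text{ is frozen},\\
&z(s)=y^{\rm ic}\quad\text{if }s\ge S_k.
\end{aligned}\tag{8}
$$
All neighbors of a non-frozen agent belong to its cluster. Hence (8) splits into one independent problem per cluster. Ties are broken by a fixed rule. The terminal constraint reserves a way back to the initial configuration, but the plan is revised halfway, at $s_{k+1}$. It is absent in a final phase.

**Algorithm 1 (Distributed MPC with growing clusters).**

*Tracking.* At each time $t$, agent $i$ solves (4) for $x_i(t)$ and the reference $z_i(\lfloor t/M\rfloor)$ of its latest plan. It applies the first input.

*Planning.* If $s_k<T$ and no earlier phase was final, phase $k$ starts at time $Ms_{k-1}$:

1. The agents determine their leaders in $\lfloor R_k\rfloor$ rounds and compare them with those of their neighbors in one more round.
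2. Within $\lfloor R_k\rfloor$ rounds, each agent sends its leader $\mathcal Y_i$, $z_i^{k-1}$, the costs and constraints of its edges, and whether it is frozen.
3. Each leader solves its part of (8). Within $\lfloor R_k\rfloor$ rounds, it returns the solution and reports whether the phase is final.

Phase $k$ takes at most $4R_k$ rounds, so it ends by time $Ms_k$. Algorithm 1 is therefore a distributed controller with speed $K$.

**Remark 1.** The agents need not know $m$ or $\mathcal G$, and they never disclose their dynamics. However, the non-convex problems (4) and (8) must be solved globally, and for $T=\infty$ the final phase involves all agents. We make no claim of computational efficiency. Indeed, realizing prescribed distances is already NP-hard [19].

## IV. Analysis of the closed-loop system

Let
$$
m_T=\max_i\big|\{j:\operatorname{dist}(i,j)\le(K+1)T\}\big|,
$$
so that $2\le m_T\le m$ and $m_\infty=m$. In this section, $\Gamma=\Gamma(m_T,K)$.

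Every executed phase has $R_k\le Ks_k/4<KT$, so balls of radius $R_k$ contain at most $m_T$ agents. If $R_k\ge m_T$, each such ball is the whole network by connectedness, and the phase is final. Since $R_k\ge b^{k-1}$, *there are at most $\Gamma$ non-final phases*.

We denote the last plan by $z$. Revisions never change references that have already been used, so $z$ is the sequence that the agents actually track. We begin with constraint satisfaction.

**Theorem 1.** Let Assumptions 1–3 hold. Under Algorithm 1, problems (4) and (8) always have solutions, and the closed loop satisfies all local and coupling constraints.

*Proof.* The plan $z^{k-1}$ is feasible in (8). The feasible set is compact in the product topology, and the objective is lower semicontinuous. Thus a minimizer exists.

For a fixed reference, the standard shifting argument [20] shows that (4) remains feasible and that $W_i$ decreases in each step by at least the incurred stage cost $\ell_i$. Define
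$$
a_i(s)=\|x_i(Ms)-g_{x,i}(z_i(s))\|.
$$
We show by induction that $a_i(s)\le2L\delta$, starting from $a_i(0)=0$.

If the bound holds for $s$, then (4) is feasible at time $Ms$, with $W_i\le c\,a_i(s)^2\le\epsilon^2$. While $z_i(s)$ is held, we have $\|x_i-g_{x,i}(z_i(s))\|^2\le W_i\le\epsilon^2$. Assumption 3 then gives $W_i\le c\,\ell_i$, so $W_i$ contracts by the factor $1-1/c$ in each step. Summing the decrease of $W_i$ yields
$$
\sum_{t=Ms}^{Ms+M-1}\ell_i(x_i(t),u_i(t),z_i(s))\le c\,a_i(s)^2. \tag{9}
$$
Since $c(1-1/c)^M\le1/4$, the contraction yields
$$
a_i(s+1)\le\tfrac12a_i(s)+L\|z_i(s+1)-z_i(s)\|\le2L\delta. \tag{10}
$$
This completes the induction, and the local constraints follow from feasibility of (4).

By (9) and (5), $\|y_i(t)-z_i(\lfloor t/M\rfloor)\|\le2L^2\sqrt c\,\delta\le\eta/2$. The coupling constraints now follow from Definition 2. ∎

The next two lemmas reduce the performance analysis to a comparison of plans.

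**Lemma 1.** Let Assumptions 1–3 hold. The closed loop satisfies $J_T\le C_1F_T(z)$ with $C_1=\max\{2M,12cL^5\}$.

*Proof.* Let $s=\lfloor t/M\rfloor$, and let $\ell_i$ be the stage cost at time $t$. Then $e_i(t)^2\le\ell_i$ and $\|y_i(t)-z_i(s)\|^2\le L^2\ell_i$. By (2),
$$
\lambda(t)\le2V^{\rm c}(z(s))+3L^3\sum_i\ell_i.
$$
With (9), we obtain
$$
J_T\le\sum_{s=0}^T\Big(2MV^{\rm c}(z(s))+3cL^3\sum_ia_i(s)^2\Big).
$$
Young's convolution inequality applied to (10) gives $\sum_{s=0}^Ta_i(s)^2\le4L^2\sum_{s=0}^T\|z_i(s)-z_i(s-1)\|^2$. ∎

We call a plan $\zeta$ a *guide* if it has the full margin, that is, $(\zeta_i(n),\zeta_j(n))\in\mathcal C_{ij}^\eta$ for all $n$ and all edges. Guides are only used in the analysis.

**Lemma 2.** Let Assumptions 1–3 hold, and let $\nu=\lceil L^2/\delta\rceil$ and $C_2=22\nu L^5$. For every input sequence admitted in the definition of $J_T^*$, with cost $J_T'$, there is a guide with $F_T(\zeta)\le C_2J_T'$.

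*Proof.* All signals in this proof belong to the given input sequence. Comparing $(x_i(t),u_i(t))$ with the nearest equilibrium gives
$$
\|y_i(t)-\bar y_i(t)\|\le Le_i(t),\qquad\|x_i(t+1)-x_i(t)\|\le2Le_i(t).
$$
The projection is non-expansive, so Assumption 1 implies
$$
\|\bar y_i(t+1)-\bar y_i(t)\|\le\min\{2L^2e_i(t),L^2\}.
$$
Set $\zeta(\nu t)=\bar y(t)$ and interpolate linearly. If $T$ is finite, keep $\zeta$ constant after $\nu T$. This is a guide by convexity of $\mathcal Y$, the choice of $\nu$, and the margin condition.

For $\nu t\le n<\nu(t+1)$, we have $\|\zeta_i(n)-y_i(t)\|\le3L^2e_i(t)$. Hence $V^{\rm c}(\zeta(n))\le18L^5\lambda(t)$ by (2). The squared increments of $\zeta$ along the same segment sum to at most $4L^4\lambda(t)$. Summation over $t$ proves the claim. ∎

We now assign to each agent a depth in its cluster. The essential property is that no particular depth is likely, even after summing over all phases.

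**Lemma 3.** For each phase $k$, there are integers $\tau_i^k\ge0$ that vanish at frozen agents and differ by at most one across each edge. For every agent $i$ and every integer $0\le n<T$, they satisfy
$$
\mathbb E\Big[\sum_{k\text{ non-final}}(S_k-S_{k-1})\,\mathbf 1\{\tau_i^k=n\}\Big]\le200\,\Gamma. \tag{11}
$$

*Proof.* With $r=\lfloor R_k\rfloor$ and $\min\emptyset=\infty$, define
$$
\phi_j(i)=\min\Big\{r-\operatorname{dist}(i,j),\ \min_{l:\,\pi_l<\pi_j}\operatorname{dist}(i,l)-r-1\Big\},\qquad\tau_i^k=\max_j\phi_j(i).
$$
We have $\phi_j(i)\ge0$ exactly when $j$ is the leader of $i$. Each $\phi_j$ changes by at most one across an edge, and so does their maximum. If $j$ leads $i$ but not a neighbor $i'$, then $\phi_j(i')\le-1$, and hence $\tau_i^k=0$.

Call $\rho$ a *record* of $i$ if the smallest label within distance $\rho$ of $i$ belongs to an agent at distance exactly $\rho$. Let $\mathcal D_i$ be the set of records up to $(K+1)T$. List the agents within this distance in order of their distance from $i$, with ties resolved independently of the labels. Every record is attained by an agent whose label is smaller than all earlier ones in the list. The $l$-th agent has this property with probability $1/l$. Therefore
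$$
\mathbb E|\mathcal D_i|\le1+\ln m_T.
$$

Suppose $\tau_i^k=n<T$. Depending on which term attains the minimum in $\phi_j(i)$ for the leader $j$, either $r-n$ or $r+n+1$ belongs to $\mathcal D_i$. Thus $R_k$ lies in a set $I$ formed by at most $2|\mathcal D_i|$ unit intervals. This set depends on $i$, $n$ and the labels, but not on $k$ or $\xi$.

By (7), a non-final phase has $S_k-S_{k-1}=2\lceil4bR_k/K\rceil\le10bR_k/K$. For fixed labels, the expectation in (11) is therefore at most
$$
\frac{10b}{K}\sum_{k\ge1}\int_0^1b^{k-1+\xi}\,\mathbf 1\{b^{k-1+\xi}\in I\}\,d\xi
=\frac{10b}{K\ln b}\int_1^\infty\mathbf 1\{R\in I\}\,dR
\le\frac{20b\,|\mathcal D_i|}{K\ln b}.
$$
Finally, $1+\ln m_T\le2.5\ln m_T$, and
$$
\frac{b}{K\ln b}=\frac1{\ln b}+\frac2{K\ln b}\le\frac4{\ln(1+K)}.
$$
Averaging over the labels gives (11). ∎

The following candidate takes the place of the gradient step in [1, Lemma 1]. For a guide $\zeta$, define
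$$
q_i(n)=\sum_{j\in\mathcal N_i}V_{ij}(\zeta_i(n),\zeta_j(n))+L\|\zeta_i(n)-\zeta_i(n-1)\|^2.
$$
Then $Q:=\sum_i\sum_{n=0}^Tq_i(n)\le2LF_T(\zeta)$. We also set $\Phi_0=F_{\min\{S_0,T\}}(z^0)$.

**Lemma 4.** Let Assumptions 1–3 hold, and let $\zeta$ be a guide. If phase $k$ is final, then $\Phi_k\le\Phi_{k-1}+F_T(\zeta)$. Otherwise,
$$
\Phi_k\le\Phi_{k-1}+6Q+2(S_k-S_{k-1})\sum_{i:\,\tau_i^k<T}q_i(\tau_i^k). \tag{12}
$$

*Proof.* The candidate $\hat z$ follows $z^{k-1}$ until $S_{k-1}\ge s_k$, where it is at $y^{\rm ic}$. This part contributes $\Phi_{k-1}$ to the objective. In a final phase, we continue with $\hat z(s)=\zeta(s-S_{k-1})$, which proves the first claim.

Otherwise, for $S_{k-1}\le s\le S_k$, set
$$
\hat z_i(s)=\zeta_i(\theta_i(s)),\qquad\theta_i(s)=\min\{s-S_{k-1},\ S_k-s,\ \tau_i^k\},
$$
and let $\hat z(s)=y^{\rm ic}$ afterwards. Each agent advances along the guide up to its depth, waits, and retraces its steps.

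*Feasibility.* Frozen agents stay at $y_i^{\rm ic}$, as they do in $z^{k-1}$. The index $\theta_i(s)$ changes by at most one per step, so the increments are at most $\delta$. It also differs by at most one across an edge. Hence $(\hat z_i(s),\hat z_j(s))$ arises from a point of $\mathcal C_{ij}^\eta$ by moving one component by at most $\delta\le\eta/2$. It therefore lies in $\mathcal C_{ij}^{\eta/2}$, and $\hat z$ is feasible in (8).

*Cost.* Fix $s$ with $S_{k-1}<s\le\min\{S_k,T\}$, and note that $\theta_i(s)<T$. Name the endpoints of each edge so that $\theta_i\le\theta_j$. By (2),
$$
V_{ij}(\hat z_i,\hat z_j)\le2V_{ij}(\zeta_i(\theta_i),\zeta_j(\theta_i))+2L_{ij}\|\zeta_j(\theta_j)-\zeta_j(\theta_j-1)\|^2.
$$
Summing over the edges gives
$$
V^{\rm c}(\hat z(s))\le2\sum_iq_i(\theta_i(s)).
$$
As $s$ varies, $\theta_i(s)$ takes each value other than $\tau_i^k$ at most twice. These values contribute at most $4Q$. The value $\tau_i^k$ is taken at most $S_k-S_{k-1}$ times, which gives the last term in (12). Each increment of $\zeta_i$ is traversed at most twice, so the squared increments of $\hat z$ add at most $2Q$. ∎

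We can now prove the main result.

**Theorem 2.** Let Assumptions 1–3 hold, and let the agents start at rest with margin $\eta>0$. There is a constant $C$, depending only on $L$, $c$, $\epsilon$ and $\eta$, with the following property. For every connected graph, every $K>0$ and every $T\in\mathbb N\cup\{\infty\}$, Algorithm 1 with horizon $T$ satisfies
$$
\mathbb E[J_T]\le C\Big(1+\frac{\ln m_T}{\ln(1+K)}\Big)J_T^*. \tag{13}
$$
Now let $T=\infty$. Suppose that $J_\infty^*<\infty$, or that a continuous path in $\mathcal Y$ joins $y^{\rm ic}$ to $\mathcal Y^{\rm c}$ within all sets $\mathcal C_{ij}^\eta$. Then $|y(t)|_{\mathcal Y^{\rm c}}\to0$ for every $\xi$ and all distinct labels.

*Proof.* Fix a guide $\zeta$ with $F_T(\zeta)<\infty$. Since $S_0\le10b/K\le30\Gamma$ and $\zeta(0)=y^{\rm ic}$,
$$
\Phi_0\le(1+S_0)V^{\rm c}(y^{\rm ic})\le31\,\Gamma F_T(\zeta).
$$
The last plan $z=z^k$ has $S_k\ge T$, because either phase $k$ is final or $s_{k+1}\ge T$. Hence $F_T(z)=\Phi_k$. Summing Lemma 4 over the at most $\Gamma$ non-final phases and the final phase, if there is one, gives
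$$
F_T(z)\le32\,\Gamma F_T(\zeta)+6\,\Gamma Q+2\sum_i\sum_{n<T}q_i(n)\sum_{k\text{ non-final}}(S_k-S_{k-1})\,\mathbf 1\{\tau_i^k=n\}. \tag{14}
$$
The guide does not depend on the random variables. Lemma 3 therefore yields
$$
\mathbb E[F_T(z)]\le32\,\Gamma F_T(\zeta)+406\,\Gamma Q\le844\,L\,\Gamma F_T(\zeta).
$$
By Lemmas 1 and 2, taking the infimum over the centralized input sequences proves (13) with $C=844LC_1C_2$.

For the second claim, a guide with $F_\infty(\zeta)<\infty$ exists. It comes either from Lemma 2, or from sampling the path finely and then staying at its end. By (14) and Lemma 1, $J_\infty<\infty$ in every realization. Thus $V^{\rm c}(y(t))\to0$ and $|y_i(t)|_{\mathcal Y_i}\le Le_i(t)\to0$. Every accumulation point of the bounded sequence $y(t)$ therefore lies in $\mathcal Y^{\rm c}$. ∎

**Remark 2.** For finite $T$, the bound (13) is also informative for tasks that cannot be achieved exactly. If $T$, $K$ and the maximal degree are fixed, then $m_T$ is bounded. In that case, both the factor in (13) and the size of all planning problems are bounded independently of $m$.

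## V. Formation control and limits of performance

In this section, $T=\infty$, and the agents are integrators
$$
x_i(t+1)=x_i(t)+u_i(t),\qquad y_i=x_i,\qquad x_i(0)=0,
$$
with $\|x_i\|_\infty\le3/2$, $\|u_i\|_\infty\le1$ and $\mathcal Y_i=[-1,1]^p$. With $N=1$ and a terminal equality constraint, all examples satisfy Assumptions 1–3 for $L=144$, $c=2$ and $\epsilon=1/2$.

We consider arbitrary distributed controllers that satisfy the constraints almost surely. They may know the graph in advance. By Definition 1, once the random variables are fixed, $y_i(t)$ depends only on the data of agents within distance $Kt$ of $i$.

### A. Formation control

We use the distance-based cost of [1, Section V.B] with $p=1$:
$$
V_{ij}(y_i,y_j)=\big((y_i-y_j)^2-d_{ij}^2\big)^2. \tag{15}
$$

**Theorem 3.** Let $\mathcal G$ have diameter $D\ge63$, and let $K>0$. For every distributed controller with speed $K$, there is a task without coupling constraints, with each edge cost zero or of the form (15), such that $0<J_\infty^*<\infty$ and
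$$
\mathbb E[J_\infty]\ge\frac{\Gamma(D+1,K)}{50000}\,J_\infty^*.
$$

*Proof.* Number the agents on a shortest path of length $D$ as $1,\dots,n$, where $n=D+1$. All edges off this path have zero cost. For even $a\le n-2$, draw $d_{a,a+1}$ independently and uniformly from $\{0,2\}$. The remaining path edges have $d_{a,a+1}=2$. Every agent on the path then has an edge with prescribed distance $2$.

Let $\chi_1=1$, and let $\chi_{a+1}=\chi_a$ if $d_{a,a+1}=0$ and $\chi_{a+1}=-\chi_a$ otherwise. The input $u_a(0)=\chi_a$ achieves the task in one step. Hence $16\le J_\infty^*\le17n$.

*Step 1: the cost controls sign errors and sign changes.* Set $w_a(t)=\chi_a\operatorname{sign}y_a(t)$, with $\operatorname{sign}0=1$. Define
$$
A(t)=|\{a:w_a(t)\ne w_{a+1}(t)\}|,\qquad B(t)=|\{a:w_a(t)\ne w_a(t+1)\}|.
$$
Call an edge *expensive* if its cost is at least $1/16$, and an agent on the path *small* if $|y_a|\le1/4$. There are at most $16V^{\rm c}$ expensive edges. A small agent is within $7/4$ of its neighbors, so its edge with prescribed distance $2$ is expensive. Thus at most $32V^{\rm c}$ agents are small.

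Consider an edge counted by $A$. If its prescribed distance is $2$, the two outputs have equal signs, so the edge is expensive. If it is $0$, they have opposite signs, so the edge is expensive or has a small endpoint. Hence $A\le80V^{\rm c}$. An agent counted by $B$ is small or has $|u_a|>1/4$, so $B\le32V^{\rm c}+16\|u\|^2$. Altogether,
$$
A(t)+2B(t)\le144\,\lambda(t). \tag{16}
$$

*Step 2: distant agents disagree.* Fix $t$, let $l=l(t)=2\lfloor Kt\rfloor+4$, and suppose $l\le n/2$. Between agents $a$ and $a+l$ there is a random edge on which neither $y_a(t)$ nor $y_{a+l}(t)$ depends. Changing its prescribed distance reverses the sign of $\chi_a\chi_{a+l}$. Hence $w_a(t)\ne w_{a+l}(t)$ with probability $1/2$. The number $X$ of such pairs therefore satisfies $\mathbb E[X]=(n-l)/2\ge n/4$.

*Step 3: keeping and removing disagreement are both costly.* Let $t\le s<t+l$. A pair counted by $X$ either still disagrees at time $s$, or one of its members has changed sign since time $t$. An edge lies between at most $l$ pairs, and an agent belongs to at most two pairs. Thus
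$$
X\le l\,A(s)+2\sum_{s'=t}^{t+l-1}B(s').
$$
Averaging over $s$ and using (16), we obtain
$$
\mathbb E\Big[\sum_{s=t}^{t+l-1}\lambda(s)\Big]\ge\frac n{576}. \tag{17}
$$

*Step 4: counting intervals.* Let $t_0=0$ and $t_{k+1}=t_k+l(t_k)$. Then $2Kt_{k+1}+4\le(1+2K)(2Kt_k+4)$, so $l(t_k)\le4(1+K)^{2k}$. Since $n\ge64$, we have $l(t_k)\le n/2$ whenever
$$
0\le k\le\frac{\ln n}{4\ln(1+K)}.
$$
This gives at least $\Gamma(n,K)/5$ disjoint intervals on which (17) holds. Averaged over the random tasks, $\mathbb E[J_\infty]\ge n\Gamma(n,K)/2880$. Some task attains at least this average, and $17\cdot2880<50000$. ∎

Theorems 2 and 3 match in order on every family of graphs with $D\ge m^\alpha$ for a fixed $\alpha>0$. This includes paths, rings and lattices of fixed dimension. The lower bound applies in particular to iterative distributed MPC, whichever optimization algorithm is used.

### B. Margin and message length

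**Theorem 4.** Let $K>0$.

(a) Let $\eta=0$ and $m\ge3$. For every distributed controller with speed $K$, there is a task on a path with $0<J_\infty^*<\infty$ and $\mathbb E[J_\infty]\ge\frac{3(m-2)}{7K}J_\infty^*$.

(b) Suppose each message contains at most a fixed number of bits. Then no distributed controller with speed $K$ satisfies $\mathbb E[J_\infty]\le\rho J_\infty^*$ for all tasks with a finite constant $\rho$. This holds already for $m=4$ and $p=2$, without coupling constraints.

*Proof of (a).* Let $p=1$, and impose $y_{i+1}=y_i/2$ on all edges. Let $V_{12}=(y_1-\sigma)^2$ with a uniformly random sign $\sigma$, and let all other costs vanish. The input $u_i(0)=2^{1-i}\sigma$ shows that $1\le J_\infty^*\le7/3$.

While $Kt<m-2$, the output $y_m(t)$ is independent of $\sigma$. The same then holds for $y_1(t)=2^{m-1}y_m(t)$. Each of these time steps has expected cost at least one, and there are at least $(m-2)/K$ of them. One of the two signs gives the claim.

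*Proof of (b).* We use the following result [21], [22]. Two parties who each hold a subset of a $k$-element set need $\Omega(k)$ bits of communication to decide, with error probability at most $1/3$, whether the subsets intersect. This holds even with common randomness.

Let $\mathcal A,\mathcal B$ be subsets of the grid $\{1/n,2/n,\dots,1\}^2$, and let $\beta=1/(3n)$. On the path with four agents, set
$$
V_{12}=\min\{\beta,|y_2|_{\mathcal A}\}^2,\qquad V_{23}=\|y_2-y_3\|^2,\qquad V_{34}=\min\{\beta,|y_3|_{\mathcal B}\}^2.
$$
If the sets intersect, agents 2 and 3 can move together to a common point in $n$ equal steps. Hence $J_\infty^*\le5/n$.

A controller with factor $\rho$ then has $J_\infty\le15\rho/n$ with probability at least $2/3$, by Markov's inequality. In this event, $V^{\rm c}(y(t))<\beta^2$ for some $t\le135\rho n$. At that time, the grid point nearest to $y_2(t)$ belongs to $\mathcal A\cap\mathcal B$.

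Let one party simulate agents 1 and 2, and the other agents 3 and 4, up to time $135\rho n$. In each step, they also test whether the grid point nearest to $y_2(t)$ lies in both sets. This protocol never errs on disjoint sets and uses $O(n\log n)$ bits. For large $n$, this contradicts the lower bound $\Omega(n^2)$. ∎

## VI. Conclusion

For agents that start at rest and satisfy Assumptions 1–3, the worst-case price of finite communication speed in non-convex cooperation has order $1+\ln m/\ln(1+K)$. This holds in expectation, with unrestricted messages and computation, and relative to centralized control that keeps a fixed margin from the coupling constraints. The optimal order is attained by a scheme that plans only artificial references, so separating the task from the dynamics costs at most a constant factor in the worst-case guarantee.

It remains open whether a deterministic scheme attains the same order. Changing graphs, dynamic tasks, and classes of tasks with tractable planning problems are further directions.

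## References

[1] M. Köhler, M. A. Müller, and F. Allgöwer. Distributed MPC for self-organized cooperation of multiagent systems. *IEEE Trans. Autom. Control*, 2024. Extended version: arXiv:2210.10128.

[2] M. A. Müller, M. Reble, and F. Allgöwer. Cooperative control of dynamically decoupled systems via distributed model predictive control. *Int. J. Robust Nonlinear Control*, 22(12):1376–1397, 2012.

[3] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. *Automatica*, 44(9):2382–2387, 2008.

[4] M. Köhler, M. A. Müller, and F. Allgöwer. Distributed model predictive control for dynamic cooperation of multi-agent systems. arXiv:2504.00225, 2025.

[5] G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser. Decentralized real-time iterations for distributed NMPC. arXiv:2401.14898, 2024.

[6] J. Geurts, D. Saccani, M. N. Zeilinger, and A. Carron. Distributed model predictive control with connectivity-based contracts. arXiv:2609.19912, 2026.

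[7] X. Chen, M.-A. Belabbas, and T. Başar. Global stabilization of triangulated formations. *SIAM J. Control Optim.*, 55(1), 2017.

[8] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. *Math. Program.*, 2026. arXiv:2507.15662.

[9] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551, 2022.

[10] E. Xu, S. Kar, and G. Qu. Distributed truncated predictive control for networked systems under uncertainty: Stability and near-optimality guarantee. arXiv:2310.06194, 2023.

[11] C. Zhou and J. Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.

[12] C. Langbort and J.-C. Delvenne. Distributed design methods for linear quadratic control and their limitations. *IEEE Trans. Autom. Control*, 55(9), 2010.

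[13] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 21(1), 1992.

[14] M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. In *Proc. ACM Symp. Theory Comput.*, 2017.

[15] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2001.

[16] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.

[17] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55(3), 1997.

[18] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.

[19] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In *Proc. 17th Allerton Conf.*, 1979.

[20] J. B. Rawlings, D. Q. Mayne, and M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill, 2nd edition, 2020.

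[21] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.

[22] A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 106(2), 1992.
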